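\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\impl}{\supset}
\newcommand{\tgt}{\mathrm{tgt}}
\newcommand{\args}{\mathrm{args}}
\newcommand{\Sub}{\mathit{Sub}}
\newcommand{\ch}{\mathrm{ch}}
\newcommand{\Esc}{\mathit{Esc}}
\newcommand{\Clash}{\mathit{Clash}}
\newcommand{\PSPACE}{\textsf{PSPACE}}
\newcommand{\NEXP}{\textsf{NEXPTIME}}
\newcommand{\coNEXP}{\textsf{coNEXPTIME}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}

\title{Admissible Rules for Coinductive Proof Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To describe the solution spaces of proof search, Esp\'{\i}rito Santo, Matthes and Pinto read the cut-free calculus LJT for intuitionistic implication coinductively. A solution of a sequent is then a finite or infinite proof, subject to no global correctness condition. We ask which inference rules preserve the existence of a solution. For finite proofs, the admissible rules are just the derivable ones. For solutions, modus ponens is lost, and some classically invalid rules become admissible.

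Our main result is that admissibility for solutions is decidable and \coNEXP-complete, already for rules with one premise, although solvability of a single sequent is in \PSPACE. The same holds if the atoms of the rule are kept fixed and the rule is required to hold in every context. The decision procedure replaces arbitrary contexts by labelled trees of exponential size, and arbitrary substitutions by finitely many generic ones. Hardness arises because, with infinite proofs, implication can express a disjunction that no context is able to leave undecided.
\end{abstract}

\section{Introduction}

A run of proof search that never gets stuck need not produce a proof, since it may go on forever. Esp\'{\i}rito Santo, Matthes and Pinto \cite{EMP13} treat the outcomes of such runs as objects in their own right. For the implicational fragment of intuitionistic logic, they collect the finite and infinite outcomes in a \emph{B\"ohm forest}, whose members are the \emph{solutions} of the given sequent. Each of these forests has a finitary description, and one can decide whether it has a member \cite{EMP19b}.

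The formulas that have a solution form a logic of an unfamiliar kind. It contains the intuitionistic theorems and is closed under substitution. It also contains $(p\impl p)\impl p$, solved by $\lambda f.\,f\langle f\langle\cdots\rangle\rangle$, but it does not contain Peirce's law. As it contains $p\impl p$ and not $p$, it is not closed under modus ponens. So we may ask: \emph{under which rules is it closed?} In terms of proof search, which transformations of a problem are guaranteed to keep its solution space non-empty? To our knowledge, this has not been studied.

For finite proofs, the question reduces to a single search: a rule is admissible exactly when its conclusion is provable from its premises \cite{Prucnal}. The reason is that the premises themselves form the weakest context in which they can be proved. For solutions there is in general no weakest context, and we really have to quantify over all contexts and all substitutions.

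Our main result is that admissibility for solutions is nevertheless decidable, and is complete for \coNEXP{} (Theorem~\ref{thm:main}). We first treat rules whose atoms stay fixed while the context varies. A context that refutes such a rule can be replaced by one that is described by a labelled tree of exponential size (Theorem~\ref{thm:entail}). We then show that every substitution is simulated, in a suitable context, by one of finitely many generic substitutions (Theorem~\ref{thm:generic}). For the lower bound, we design a rule whose counterexamples are forced to contain the Skolem functions of a dependency quantified Boolean formula. The complexity is thus the same as that of admissibility in full intuitionistic propositional logic \cite{Jerabek}, although implication is our only connective.

\medskip
Section~\ref{sec:background} recalls solutions and defines the two notions of validity for rules. Section~\ref{sec:solvability} characterizes solvability inductively, and examines cut and some other examples. The decision procedures are in Section~\ref{sec:decide} and the lower bound is in Section~\ref{sec:hard}. Related work and open questions are discussed in Section~\ref{sec:conclusion}.

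\section{Background}\label{sec:background}

Formulas are built from an infinite supply of atoms $p,q,r,\ldots$ with the connective $\impl$, which associates to the right. A formula $A=A_1\impl\cdots\impl A_n\impl p$ has the \emph{target} $\tgt A=p$ and the set of \emph{arguments} $\args A=\{A_1,\ldots,A_n\}$. If $\Gamma$ is a finite set of formulas, $\Gamma\impl A$ is the iterated implication with the elements of $\Gamma$ taken in some fixed order. A substitution $\theta$ maps atoms to formulas. If $\tgt A=p$, then
\[
\tgt\,\theta A=\tgt\,\theta p\qquad\text{and}\qquad\args\,\theta A=\theta(\args A)\cup\args\,\theta p .
\]

The coterms of \cite{EMP13} are the possibly infinite expressions generated by
$N::=\lambda x^A.N\mid x\langle N_1,\ldots,N_k\rangle$.
They are typed by the coinductive reading of the following rules, which present the cut-free part of Herbelin's LJT \cite{Herbelin} with atomic axioms:
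\[
\frac{\Gamma,x:A\vdash N:B}{\Gamma\vdash\lambda x^A.N:A\impl B}
\qquad
\frac{(x:B_1\impl\cdots\impl B_k\impl p)\in\Gamma\qquad\Gamma\vdash N_i:B_i\quad(1\le i\le k)}{\Gamma\vdash x\langle N_1,\ldots,N_k\rangle:p}
\]
A \emph{solution} of the sequent $\Gamma\Rightarrow A$ is a coterm $N$ with $\Gamma\vdash N:A$. The solutions are the members of the B\"ohm forest $\mathcal S(\Gamma\Rightarrow A)$ of \cite{EMP13}, and the finite ones are the long normal proofs.

Whether a solution exists depends neither on the names of the variables nor on repeated declarations of a formula. From now on, a context is therefore a finite set of formulas, called \emph{hypotheses}, and a comma denotes union. We write $\Gamma\Vdash A$, and say that $A$ is \emph{solvable} in $\Gamma$, if $\Gamma\Rightarrow A$ has a solution.

Call a set $\mathcal X$ of sequents \emph{backward closed} if, for each $(\Gamma\Rightarrow A)\in\mathcal X$, there is $H\in\Gamma\cup\args A$ with $\tgt H=\tgt A$ such that $(\Gamma,\args A\Rightarrow C)\in\mathcal X$ for all $C\in\args H$. By the typing rules, the solvable sequents form the largest backward closed set. In a proof by coinduction, it is enough that each sequent $\Gamma,\args A\Rightarrow C$ be in $\mathcal X$ or be already known to be solvable. We use without mention that $\Gamma\Vdash A\impl B$ iff $\Gamma,A\Vdash B$.

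\begin{definition}
A \emph{rule} $A_1,\ldots,A_k/B$ consists of finitely many premises $A_i$ and a conclusion $B$, all of them formulas.
\begin{enumerate}
\item The premises \emph{entail} the conclusion, written $A_1,\ldots,A_k\models B$, if for every context $\Gamma$ with $\Gamma\Vdash A_i$ for all $i$ we have $\Gamma\Vdash B$.
\item The rule is \emph{admissible} if for every substitution $\theta$ with $\Vdash\theta A_i$ for all $i$ we have $\Vdash\theta B$.
\end{enumerate}
\end{definition}

If only finite solutions were allowed, both notions would coincide with intuitionistic provability of $B$ from $A_1,\ldots,A_k$. For entailment, this follows from cut elimination. For admissibility, it is Prucnal's structural completeness theorem \cite{Prucnal}. Both problems would then be \PSPACE-complete \cite{Statman}.

\section{Inductive characterization of solvability}\label{sec:solvability}

A hypothesis becomes easier to use when some of its arguments are dropped.

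\begin{definition}
The context $\Delta$ \emph{dominates} $\Gamma$, written $\Gamma\sqsubseteq\Delta$, if for every $H\in\Gamma$ there is $H'\in\Delta$ with $\tgt H'=\tgt H$ and $\args H'\subseteq\args H$.
\end{definition}

In particular, $\Gamma\subseteq\Delta$ implies $\Gamma\sqsubseteq\Delta$, and an atom $p$ dominates every hypothesis with target $p$.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item (Monotonicity) If $\Gamma\Vdash A$ and $\Gamma\sqsubseteq\Delta$, then $\Delta\Vdash A$.
\item (Identity) $\Gamma,A\Vdash A$.
\item (Substitution) If $\Gamma\Vdash A$, then $\theta\Gamma\Vdash\theta A$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. The set of all $\Delta\Rightarrow A$ such that $\Gamma\Vdash A$ for some $\Gamma\sqsubseteq\Delta$ is backward closed: use $H'$ in place of $H$.

2. By induction on $A$, using the hypothesis $A$.

3. By coinduction, with the set of all $\Delta\Rightarrow\theta A$ such that $\Gamma\Vdash A$ for some $\Gamma$ with $\theta\Gamma\subseteq\Delta$. Use $\theta H$ in place of $H$. Its additional arguments are those of $\theta(\tgt A)$. They are among the arguments of $\theta A$, so identity solves them.
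\end{proof}

The finitary representation of \cite{EMP13} closes a cycle when a sequent recurs up to duplicated hypotheses. If we only want to know whether a solution exists, we can stop as soon as the goal atom recurs. This is an instance of the familiar device of a coinductive hypothesis \cite{BH,Simon,BKL}.

\begin{definition}
A hypothesis $H$ \emph{succeeds in} $\Gamma$ if $H\in\Gamma$ and $\Gamma,\tgt H\Vdash C$ for every $C\in\args H$.
\end{definition}

\begin{lemma}[L\"ob rule]\label{lem:loeb}
\begin{enumerate}
\item $\Gamma\Vdash p$ iff some hypothesis with target $p$ succeeds in $\Gamma$.
\item If $\Gamma\Vdash p$ and $\Gamma,p\Vdash C$, then $\Gamma\Vdash C$.
\end{enumerate}
\end{lemma}
\begin{proof}
``Only if'' in item 1 follows from backward closure and monotonicity. Now let $H$ have target $p$ and succeed in $\Gamma$. We show that
\[
\mathcal X:=\{\Delta\Rightarrow C\mid\Gamma\subseteq\Delta\text{ and }\Delta,p\Vdash C\}
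\]
is backward closed. Given an element of $\mathcal X$, put $\Delta':=\Delta,\args C$, and consider the hypothesis with which a solution of $\Delta',p\Rightarrow\tgt C$ starts. If it belongs to $\Delta'$, we use the same hypothesis. Otherwise it is $p$, so $\tgt C=p$, and we use $H$. In both cases, the arguments of the chosen hypothesis are solvable in $\Delta',p$, as required. Hence all sequents in $\mathcal X$ are solvable. This gives item 2 and, for $C=p$, the rest of item 1.
\end{proof}

Item 1 is a terminating recursion. If $p\in\Gamma$, then $\Gamma\Vdash p$. Otherwise the question reduces to sequents, made of subformulas, whose contexts have at least one more atom as an element. The depth of the recursion is bounded by the number of atoms, so solvability is in \PSPACE. Several proofs below follow this recursion. By \emph{induction on the atoms missing from} $\Theta$ we mean induction on $|Q\setminus\Theta|$, where $Q$ is a fixed finite set of atoms.

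\begin{lemma}[Disjunction]\label{lem:disj}
For every context $\Gamma$ and atom $z$,
\[
\Gamma\Vdash(Z_1\impl z)\impl\cdots\impl(Z_h\impl z)\impl z
\quad\text{iff}\quad
\Gamma\Vdash z\ \text{ or }\ \Gamma,z\Vdash Z_i\text{ for some }i .
\]
\end{lemma}
\begin{proof}
Apply the L\"ob rule to $\Gamma,Z_1\impl z,\ldots,Z_h\impl z\Rightarrow z$. Once $z$ has been added to the context, the hypotheses $Z_i\impl z$ are dominated and can be removed. So a hypothesis from $\Gamma$ with target $z$ succeeds iff it succeeds in $\Gamma$, and $Z_i\impl z$ succeeds iff $\Gamma,z\Vdash Z_i$.
\end{proof}

\begin{example}
The lemma allows $z$ to occur in $\Gamma$, and this is where solutions differ from finite proofs. Let $D:=(a\impl z)\impl(b\impl z)\impl z$. From the hypothesis $D$ there is a finite proof of $D$, but none of $z$, of $z\impl a$ or of $z\impl b$. In contrast, every context in which $D$ is solvable also solves one of these three formulas. The contexts $\{a\}$ and $\{b\}$ both solve $D$, and none of the three formulas is solvable in both. So there is no weakest context that solves $D$.
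\end{example}

\begin{example}
The rule $q\impl p\,/\,(p\impl q)\impl p$ is not classically valid, but it is admissible. Indeed, suppose $B\Vdash A$, and let $t:=\tgt A$. In a context containing $t$, each use of the hypothesis $B$ can be replaced by a use of $A\impl B$, because $t$ solves the additional argument $A$. By the L\"ob rule, some $H$ with target $t$ succeeds in $B,\args A$. It follows that $H$ succeeds in $A\impl B,\args A$, or, if $H=B$, that $A\impl B$ does. Hence $A\impl B\Vdash A$.
\end{example}

Say that \emph{cut holds for} $A$ if $\Gamma\Vdash A$ and $\Gamma,A\Vdash C$ imply $\Gamma\Vdash C$, for all $\Gamma$ and $C$. Call $A$ \emph{tame} if each of its arguments is tame and has a target different from $\tgt A$.

\begin{proposition}\label{prop:cut}
Cut holds for every tame formula. It fails for every formula that has an argument with the same target as the formula itself.
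\end{proposition}
\begin{proof}
Let $p:=\tgt A$. The first claim is proved by induction on $A$. If $\Gamma\Vdash A$, some $H$ with target $p$ succeeds in $\Gamma,\args A$, and $H\in\Gamma$ by tameness. We use coinduction with the set of all $\Delta\Rightarrow C$ such that $\Gamma\subseteq\Delta$ and $\Delta,A\Vdash C$. Put $\Delta':=\Delta,\args C$. If a solution of $\Delta',A\Rightarrow\tgt C$ starts with a hypothesis from $\Delta'$, we use that hypothesis. Otherwise it starts with $A$. Then $\tgt C=p$, and by monotonicity all arguments of $A$ are solvable in $\Delta',p$. The arguments of $H$ are solvable in $\Delta',p,\args A$. Cutting the arguments of $A$ one at a time, by the induction hypothesis, shows that $H$ succeeds in $\Delta'$. So $\Delta'\Vdash p$.

For the second claim, let $\Gamma$ consist of the atoms of $A$ other than $p$. Every subformula of $A$ is solvable in any context containing $\Gamma,p$. The L\"ob rule therefore gives $\Gamma,\args A\Vdash p$ and $\Gamma,A\Vdash p$. But $\Gamma\nVdash p$.
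\end{proof}

\section{Finitary representation of counterexamples}\label{sec:decide}

We first define a family of contexts that are described by trees. We then show that small trees suffice to refute entailments. The last subsection reduces admissibility to entailment.

Fix a rule $A_1,\ldots,A_k/B$ of size $N$. Let $\Sub$ be the set of its subformulas and $S\subseteq\Sub$ the set of its atoms.

\subsection{Test contexts}

An \emph{$S$-tree} is a finite rooted tree in which each node $s$ has a label $\ell(s)\in S$. We write $s'\le s$ if $s'$ is $s$ or a descendant of $s$.

\begin{definition}
The \emph{test context} $\Gamma_s$ and the formula $G_s:=\Gamma_s\impl\ell(s)$ are defined by recursion on the height of the node $s$. The context $\Gamma_s$ consists of all formulas
\[
G_{c_1}\impl\cdots\impl G_{c_m}\impl q ,
\]
where $q\in S$, the nodes $s_1,\ldots,s_m$ are all the nodes $\le s$ with label $q$, and $c_i$ is a child of $s_i$ for each $i$.
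\end{definition}

Thus $q\in\Gamma_s$ if no node $\le s$ has label $q$, while $\Gamma_s$ has no hypothesis with target $q$ if some leaf $\le s$ has label $q$.

\begin{example}
Let $S=\{p,q\}$, and let the root $s$ have label $p$ and a single child $c$ with label $q$. Then $\Gamma_c=\{p\}$, $G_c=p\impl q$ and $\Gamma_s=\{(p\impl q)\impl p\}$. So $G_s$ is Peirce's law.
\end{example}

Test contexts can be much larger than their trees. The next lemma lets us work with them without writing them down.

\begin{lemma}\label{lem:test}
If $s'\le s$, then $\Gamma_s\sqsubseteq\Gamma_{s'}$. Moreover, for any context $\Delta$ and any $q\in S$, we have $\Gamma_s,\Delta\Vdash q$ iff one of the following holds:
\begin{enumerate}
\item[(i)] some $H\in\Delta$ with target $q$ has $\Gamma_s,\Delta,q\Vdash C$ for all $C\in\args H$;
\item[(ii)] every node $s'\le s$ with label $q$ has a child $c$ such that $\Gamma_c,\Delta,q\Vdash\ell(c)$.
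\end{enumerate}
\end{lemma}
\begin{proof}
Given a hypothesis of $\Gamma_s$, keep only the arguments that come from nodes $s_i\le s'$. This gives a hypothesis of $\Gamma_{s'}$, and proves the first claim. Hence, for $c\le s$,
\[
\Gamma_s,\Delta,q\Vdash G_c
\quad\text{iff}\quad
\Gamma_s,\Gamma_c,\Delta,q\Vdash\ell(c)
\quad\text{iff}\quad
\Gamma_c,\Delta,q\Vdash\ell(c).
\]
So (ii) says that some hypothesis from $\Gamma_s$ with target $q$ succeeds in $\Gamma_s,\Delta$. Condition (i) says the same of $\Delta$. Conclude by the L\"ob rule.
\end{proof}

\subsection{Decidability: the case of fixed atoms}

A context that refutes an entailment may contain any number of atoms outside $S$. The following lemma allows us to skip over them.

\begin{lemma}\label{lem:witness}
Let $\Delta\subseteq\Sub$. Suppose that $\Theta\nVdash p$ and that some $H\in\Theta$ with target $p$ succeeds in $\Theta,\Delta$. Then there are a context $\Theta'\supseteq\Theta,p$ and an atom $r\in S$ such that $\Theta'\nVdash r$ and $\Theta',\Delta\Vdash r$.
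\end{lemma}
\begin{proof}
By induction on the atoms missing from $\Theta$, among those that occur in $\Theta$. The atom $p$ is one of them. Since $H$ does not succeed in $\Theta$, it has an argument $C$ with $\Theta,p\nVdash C$. Put $\Theta':=\Theta,p,\args C$ and $r:=\tgt C$. Then $\Theta'\nVdash r$ and $\Theta',\Delta\Vdash r$. If $r\in S$, we are done. Otherwise no element of $\Delta$ has target $r$, so the hypothesis with target $r$ that succeeds in $\Theta',\Delta$ belongs to $\Theta'$. Apply the induction hypothesis to $\Theta'$ and $r$.
\end{proof}

\begin{proposition}[Small counterexamples]\label{prop:small}
If $A_1,\ldots,A_k\not\models B$, there is an $S$-tree with $2^{O(N^2)}$ nodes whose root $s_0$ satisfies $\Gamma_{s_0}\Vdash A_i$ for all $i$ and $\Gamma_{s_0}\nVdash B$.
\end{proposition}
\begin{proof}
Let $\Gamma$ solve all $A_i$ but not $B$. We build a tree in which each node $s$ also carries a context $\Theta_s$ with $\Theta_s\nVdash\ell(s)$. The root has context $\Gamma,\args B$ and label $\tgt B$. A node with context $\Theta$ and label $p$ receives two kinds of children.
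\begin{itemize}
\item[(a)] For each $H\in\Theta\cap\Sub$ with target $p$, choose $C\in\args H$ with $\Theta,p\nVdash C$. This is possible by the L\"ob rule. Add a child with context $\Theta,p,\args C$ and label $\tgt C$.
\item[(b)] For each $\Delta\subseteq\Sub$, if there are $\Theta'\supseteq\Theta,p$ and $r\in S$ with $\Theta'\nVdash r$ and $\Theta',\Delta\Vdash r$, choose one such pair. Add a child with context $\Theta'$ and label $r$.
\end{itemize}
The context of a node contains the contexts and the labels of all its proper ancestors. Since $\Theta_s\nVdash\ell(s)$, no label is repeated along a branch. So branches have at most $N$ nodes. Each node has at most $N+2^N$ children, which gives the bound on the size.

\medskip\noindent
\emph{Claim 1. If $\Delta\subseteq\Theta_s\cap\Sub$, then $\Gamma_s,\Delta\nVdash\ell(s)$.}

We use induction on the height of $s$. Put $p:=\ell(s)$, assume $\Gamma_s,\Delta\Vdash p$, and apply Lemma~\ref{lem:test}. In case (i), let $C$ and the child $c$ be those chosen for $H$ in (a). As $\Gamma_s\sqsubseteq\Gamma_c$, we get $\Gamma_c,\Delta,p,\args C\Vdash\ell(c)$. In case (ii), taking $s'=s$ gives a child $c$ with $\Gamma_c,\Delta,p\Vdash\ell(c)$. In both cases, the hypotheses added to $\Gamma_c$ belong to $\Theta_c\cap\Sub$. This contradicts the induction hypothesis.

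\medskip\noindent
\emph{Claim 2. If $\Delta\subseteq\Sub$, $q\in S$ and $\Theta_s,\Delta\Vdash q$, then $\Gamma_s,\Delta\Vdash q$.}

We use induction on the atoms of $S$ missing from $\Delta$, for all nodes at once. We may assume $q\notin\Delta$. Let $H$ have target $q$ and succeed in $\Theta_s,\Delta$.

Suppose $H\in\Delta$. For each $C\in\args H$ we have $\Theta_s,\Delta,q,\args C\Vdash\tgt C$, so $\Gamma_s,\Delta,q\Vdash C$ by the induction hypothesis. This is condition (i) of Lemma~\ref{lem:test}.

Suppose $H\in\Theta_s$, and let $s'\le s$ have label $q$. As $\Theta_s\subseteq\Theta_{s'}$, the hypothesis $H$ succeeds in $\Theta_{s'},\Delta$. By Lemma~\ref{lem:witness}, step (b) gave $s'$ a child $c$ with $\Theta_c,\Delta\Vdash\ell(c)$. The induction hypothesis for $\Delta,q$ yields $\Gamma_c,\Delta,q\Vdash\ell(c)$. This is condition (ii).

\medskip
Finally, apply the claims at the root. Claim 1 with $\Delta=\args B$ gives $\Gamma_{s_0}\nVdash B$. Since $\Gamma\subseteq\Theta_{s_0}$, Claim 2 with $\Delta=\args A_i$ and $q=\tgt A_i$ gives $\Gamma_{s_0}\Vdash A_i$.
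\end{proof}

\begin{theorem}[Entailment]\label{thm:entail}
Entailment is decidable in \coNEXP. If an entailment fails, it fails in a context that uses only the atoms of the rule.
\end{theorem}
\begin{proof}
The second statement is contained in Proposition~\ref{prop:small}. To certify failure, guess an $S$-tree of the size given there. Tabulate the truth values of $\Gamma_s,\Delta\Vdash q$ for all nodes $s$, all $\Delta\subseteq\Sub$ and all $q\in S$. If $q\in\Delta$, the entry is true. Otherwise Lemma~\ref{lem:test} computes it from entries whose second component properly contains $\Delta$. Filling the table takes time $2^{O(N^2)}$. Accept if the entries at the root show that $\Gamma_{s_0}$ solves every $A_i$ and does not solve $B$.
\end{proof}

This also settles, algorithmically, the cases left open by Proposition~\ref{prop:cut}.

\begin{corollary}
It is decidable whether cut holds for a given formula $A$.
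\end{corollary}
\begin{proof}
By moving $\args C$ into $\Gamma$, we may assume that $C$ is an atom $r$. Cut then amounts to $A,\,A\impl r\models r$ for all $r$. Up to renaming, it suffices to consider the atoms of $A$ and one further atom.
\end{proof}

\subsection{Decidability: the full schematic case}

A context can be hidden in a substitution. The substitution we use for this is Prucnal's \cite{Prucnal}, but the argument has to avoid cut.

\begin{lemma}\label{lem:prucnal}
If $A_1,\ldots,A_k/B$ is admissible, then $\theta A_1,\ldots,\theta A_k\models\theta B$ for every substitution $\theta$.
\end{lemma}
\begin{proof}
Given $\Gamma$, put $\pi p:=\Gamma\impl p$ for every atom $p$. It suffices to show that $\Vdash\pi A$ iff $\Gamma\Vdash A$, for all $A$, because admissibility can then be applied to $\pi\circ\theta$. We prove that, whenever $\Gamma\subseteq\Theta$,
\[
\Theta,\pi\Delta\Vdash q\quad\text{iff}\quad\Theta,\Delta\Vdash q .
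\]
The case $\Theta=\Gamma$, $\Delta=\args A$, $q=\tgt A$ is what we need.

We use induction on the atoms missing from $\Theta$, among all those that occur, and may assume $q\notin\Theta$. A hypothesis in $\Theta$ with target $q$ succeeds on the left iff it does on the right, by the induction hypothesis. For $H\in\Delta$ with target $q$, the arguments of $\pi H$ are the elements of $\Gamma$, which are solved by identity, and the formulas $\pi C$ with $C\in\args H$. As $\Gamma\subseteq\Theta$, the formula $\pi C$ is solvable in $\Theta,q,\pi\Delta$ iff $\Theta,q,\pi(\Delta,\args C)\Vdash\tgt C$. By the induction hypothesis, this is equivalent to $\Theta,q,\Delta\Vdash C$. So $\pi H$ succeeds on the left iff $H$ succeeds on the right.
\end{proof}

Conversely, we want to hide a substitution in a context. The arguments of $\theta p$ play two roles. They become hypotheses when $\theta p$ is a goal, and they become goals when $\theta p$ is used as a hypothesis. Without cut, being solvable does not entitle them to act as hypotheses. So we cannot simply name them by an atom, and have to keep the two roles apart.

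\begin{definition}
For each $p\in S$, take three \emph{new} atoms $d_p,e_p,g_p$, and put
\[
D_p:=(g_p\impl d_p)\impl d_p,\qquad E_p:=(g_p\impl e_p)\impl e_p .
\]
For $f:S\to S$, the \emph{generic substitution} $\gamma_f$ is given by $\gamma_f p:=D_p\impl E_p\impl f(p)$ for $p\in S$.
\end{definition}

For all $\Xi$ and $C$ we have
\begin{align}
\Xi,D_p\Vdash C&\quad\text{iff}\quad\Xi,d_p\Vdash C,\label{eq:Dhyp}\\
\Xi\Vdash D_p&\quad\text{iff}\quad\Xi\Vdash d_p\ \text{ or }\ \Xi,d_p\Vdash g_p,\label{eq:Dgoal}
\end{align}
and likewise for $E_p$ and $e_p$. In (\ref{eq:Dhyp}), one direction is monotonicity. The other follows from Lemma~\ref{lem:loeb}, as $D_p$ succeeds in $\Xi,D_p$. Equivalence (\ref{eq:Dgoal}) is a case of Lemma~\ref{lem:disj}.

The joint presence of $d_p$ and $e_p$ will signal that the arguments of $\theta p$ have been assumed. We need two flags because, by (\ref{eq:Dgoal}), solving $D_p$ or $E_p$ raises one of them.

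\begin{lemma}[Simulation]\label{lem:sim}
Suppose that, for each $p\in S$, the formula $\theta p$ contains no new atom and has target $f(p)\in S$. Put $\Sigma_p:=\args\,\theta p$ and
\[
\Gamma_\theta:=\{\Sigma_p\impl g_p\mid p\in S\}\ \cup\ \{d_p\impl e_p\impl H\mid p\in S,\ H\in\Sigma_p\}.
\]
Then, for every formula $A$ with atoms in $S$, we have $\Vdash\theta A$ iff $\Gamma_\theta\Vdash\gamma_f A$.
\end{lemma}
\begin{proof}
Write $\gamma$ for $\gamma_f$, and let $Q$ be the set of atoms that occur in the formulas $\theta p$, $p\in S$. A \emph{state} is a triple $\sigma=(\Theta,\Delta,J)$, where $\Theta$ is a context over $Q$, $\Delta$ is a context over $S$, and $J$ is a set of new atoms such that
\begin{equation}\label{eq:state}
\text{if }f(p)\notin\Theta\text{, then }J\cap\{d_p,e_p,g_p\}\text{ is }\emptyset\text{ or }\{d_p,e_p\}.
\end{equation}
Say that $p$ is \emph{on} if $d_p,e_p\in J$, and define
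\[
L_\sigma:=\Theta\cup\theta\Delta\cup\bigcup_{p\text{ on}}\Sigma_p,
\qquad
R_\sigma:=\Gamma_\theta\cup\Theta\cup\gamma\Delta\cup J .
\]
Call $\sigma$ \emph{good} if, for all $q\in Q$, we have $L_\sigma\Vdash q$ iff $R_\sigma\Vdash q$. If all states whose first component contains $\Theta$ are good, then for $\sigma=(\Theta,\Delta,J)$:
\begin{itemize}
\item[(a)] $L_\sigma\Vdash C$ iff $R_\sigma\Vdash C$, for every $C$ over $Q$;
\item[(b)] $L_\sigma\Vdash\theta C$ iff $R_\sigma\Vdash\gamma C$, for every $C$ over $S$.
\end{itemize}
For (a), use the state $(\Theta\cup\args C,\Delta,J)$. For (b), let $p:=\tgt C$, and use (\ref{eq:Dhyp}) and the triple $(\Theta,\Delta\cup\args C,J\cup\{d_p,e_p\})$, which still satisfies (\ref{eq:state}).

We prove that all states are good. The lemma is then (b) for $(\emptyset,\emptyset,\emptyset)$. We use induction on the atoms of $Q$ missing from $\Theta$. Let $\sigma=(\Theta,\Delta,J)$ and $q\in Q$, where we may assume $q\notin\Theta$. By the induction hypothesis, (a) and (b) hold for every state with first component $\Theta\cup\{q\}$, in particular for $\sigma':=(\Theta\cup\{q\},\Delta,J)$. A hypothesis of $L_\sigma$ with target $q$ succeeds iff its arguments are solvable in $L_{\sigma'}$, and similarly for $R_\sigma$. By the L\"ob rule, it suffices to match the successful hypotheses with target $q$ on the two sides. They are of three kinds.

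\emph{First kind: $H\in\Theta$.} It succeeds in $L_\sigma$ iff it succeeds in $R_\sigma$, by (a).

\emph{Second kind: $H\in\Sigma_p$ with $p$ on, and $d_p\impl e_p\impl H$.} The only hypothesis with target $d_p$ that $R_{\sigma'}$ can contain is $d_p$ itself, and likewise for $e_p$. So $d_p\impl e_p\impl H$ succeeds in $R_\sigma$ iff $p$ is on and the arguments of $H$ are solvable in $R_{\sigma'}$. By (a), this means that $p$ is on and $H$ succeeds in $L_\sigma$.

\emph{Third kind: $\theta H$ and $\gamma H$, where $H\in\Delta$ has a target $p$ with $f(p)=q$.} The arguments $\theta C$ and $\gamma C$, for $C\in\args H$, are matched by (b). It remains to compare the arguments in $\Sigma_p$ with $D_p$ and $E_p$. If $p$ is on, all of them are solvable on their respective sides. Otherwise, since $f(p)\notin\Theta$, condition (\ref{eq:state}) shows that $J$ contains none of $d_p,e_p,g_p$. By (\ref{eq:Dgoal}) and the L\"ob rule,
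\[
R_{\sigma'}\Vdash D_p
\quad\text{iff}\quad
R_{\sigma'},d_p\Vdash g_p
\quad\text{iff}\quad
R_{\sigma'},d_p,g_p\Vdash C\text{ for all }C\in\Sigma_p .
\]
The triple $(\Theta\cup\{q\},\Delta,J\cup\{d_p,g_p\})$ is a state, because $f(p)=q$. In this state $p$ is still not on, so its left context is $L_{\sigma'}$. By (a), the last condition therefore says that all elements of $\Sigma_p$ are solvable in $L_{\sigma'}$. The same argument applies to $E_p$.
\end{proof}

\begin{theorem}[Generic substitutions]\label{thm:generic}
The rule $A_1,\ldots,A_k/B$ is admissible iff
\[
\gamma_fA_1,\ldots,\gamma_fA_k\models\gamma_fB\quad\text{for every }f:S\to S .
\]
Consequently, admissibility is decidable in \coNEXP.
\end{theorem}
\begin{proof}
``Only if'' is a case of Lemma~\ref{lem:prucnal}. For ``if'', suppose that $\Vdash\theta A_i$ for all $i$ and $\nVdash\theta B$. The formulas $\theta p$, $p\in S$, have at most $|S|$ different targets. After an injective renaming of their atoms, they satisfy the assumptions of Lemma~\ref{lem:sim} for some $f$. Then $\Gamma_\theta$ solves all $\gamma_fA_i$ but not $\gamma_fB$.

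To certify that a rule is not admissible, guess $f$ and apply the procedure of Theorem~\ref{thm:entail} to the instance of the rule under $\gamma_f$, which has size $O(N)$.
\end{proof}

\section{Hardness of entailment and admissibility}\label{sec:hard}

A \emph{dependency quantified Boolean formula} has the form
\[
\Phi=\forall x_1\cdots\forall x_n\ \exists y_1(I_1)\cdots\exists y_m(I_m)\ \varphi ,
\]
where $n\ge1$, $I_j\subseteq\{1,\ldots,n\}$, and $\varphi$ is a conjunction of $r$ clauses. It is \emph{true} if there are functions $F_j:\{0,1\}^{I_j}\to\{0,1\}$ such that every assignment $\alpha$ to the $x_i$ satisfies $\varphi$ when $y_j$ is given the value $F_j(\alpha|_{I_j})$. Deciding truth is \NEXP-complete \cite{PRA}. The restriction to clauses costs nothing, since subformulas can be named by existential variables that depend on all $x_i$.

We construct a rule $A/B$ from $\Phi$. Its premise will say that the context supplies a true literal for each clause, under each assignment. Its conclusion will say that the context cheats.

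We regard the literals $x_i,\bar x_i,y_j,\bar y_j$ as distinct atoms, and an assignment as the set of literals that it makes true. We also use atoms $z$ and $w_0,\ldots,w_n$, and the \emph{control atoms} $K:=\{u_0,\ldots,u_n,c_1,\ldots,c_r\}$. Put $V:=K\cup\{x_i,\bar x_i\mid1\le i\le n\}$.

\begin{definition}
The premise is $A:=\Pi\impl u_0$, where $\Pi$ consists of
\[
\begin{array}{ll}
(x_i\impl u_i)\impl(\bar x_i\impl u_i)\impl u_{i-1}&\text{for }1\le i\le n,\\[2pt]
c_1\impl\cdots\impl c_r\impl u_n,\\[2pt]
l\impl c_k&\text{for each literal $l$ of the $k$-th clause.}
\end{array}
\]
For distinct atoms $v_1,\ldots,v_a,v$, let $\ch(v_1,\ldots,v_a;v):=\{v_2\impl v_1,\ \ldots,\ v_a\impl v_{a-1},\ v\impl v_a\}$. For $v\in V$, put
\[
\Esc_v:=\ch(v_1,\ldots,v_a;v)\impl v_1,\qquad\text{where $v_1,\ldots,v_a$ lists }V\setminus\{v\}.
\]
For $1\le j\le m$, put
\[
\Clash_j:=\ch(v_1,\ldots,v_a;w_0)\impl\Lambda_j\impl v_1,\qquad\text{where $v_1,\ldots,v_a$ lists }K,
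\]
and where $\Lambda_j$ consists of
\[
\begin{array}{ll}
(x_i\impl w_i)\impl w_{i-1}\ \text{ and }\ (\bar x_i\impl w_i)\impl w_{i-1}&\text{for }i\in I_j,\\[2pt]
(x_i\impl\bar x_i\impl w_i)\impl w_{i-1}&\text{for }i\in\{1,\ldots,n\}\setminus I_j,\\[2pt]
y_j\impl\bar y_j\impl w_n .
\end{array}
\]
The conclusion is $B:=(Z_1\impl z)\impl\cdots\impl(Z_h\impl z)\impl z$, where $Z_1,\ldots,Z_h$ lists all the formulas $\Esc_v$ and $\Clash_j$.
\end{definition}

The rule is computable from $\Phi$ in polynomial time. Informally, $\Esc_v$ detects a context that solves $v$ by its own means. The formula $\Clash_j$ detects a context that gives both values to $y_j$ for one assignment to the variables on which $y_j$ depends.

\begin{lemma}\label{lem:true}
If $\Phi$ is true, then $A\not\models B$.
\end{lemma}
\begin{proof}
Let the functions $F_j$ witness the truth of $\Phi$. For each $j$ and each assignment $\beta$ to the variables indexed by $I_j$, put into $\Gamma$ the hypothesis $\beta\impl y_j$ if $F_j(\beta)=1$, and $\beta\impl\bar y_j$ otherwise.

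Then $A$ has a finite proof in $\Gamma$. The hypotheses in $\Pi$ lead to the goals $c_k$, in contexts that contain a complete assignment. For each such goal, choose a true literal of the $k$-th clause. It is either in the context or provable by a hypothesis from $\Gamma$.

No hypothesis in $\Gamma$ has target $z$. So, by Lemma~\ref{lem:disj}, it remains to show that no $Z_i$ is solvable in $\Gamma,z$. All targets in $\Gamma$ are existential literals. A solution of $\Esc_v$ must therefore follow the chain down to the goal $v$, for which there is no hypothesis. A solution of $\Clash_j$ must follow the chain to $w_0$, and then use $\Lambda_j$ until it reaches the two goals $y_j$ and $\bar y_j$. At that point, the context contains exactly one assignment $\beta$ to the variables indexed by $I_j$. The other literals in these variables are not targets of any hypothesis. So, among the hypotheses with target $y_j$ or $\bar y_j$, only the one made for $\beta$ can succeed, and one of the two goals is unsolvable.
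\end{proof}

The converse has to hold for all substitution instances, including those that identify atoms of the rule.

\begin{lemma}\label{lem:false}
If $\Gamma\Vdash\theta A$ and $\Gamma\nVdash\theta B$ for some $\Gamma$ and $\theta$, then $\Phi$ is true.
\end{lemma}
\begin{proof}
For an atom $v$, put $t(v):=\tgt\,\theta v$ and $v^\circ:=\args\,\theta v\cup\{t(v)\}$. For a set $U$ of atoms, $U^\circ$ is the union of the sets $v^\circ$ with $v\in U$. The L\"ob rule and identity give, for any $H$ with target $v$:
\begin{equation}\label{eq:forward}
\text{if }\theta H\in\Xi\text{ and }\Xi,v^\circ\Vdash\theta C\text{ for all }C\in\args H\text{, then }\Xi\Vdash\theta v .
\end{equation}

\emph{Consequences of $\Gamma\nVdash\theta B$.}
By (\ref{eq:forward}) and monotonicity, no $\theta Z_i$ is solvable in $\Gamma$. If $\theta v$ were solvable in $\Gamma,(V\setminus\{v\})^\circ$, then applying (\ref{eq:forward}) along the chain would solve $\theta\Esc_v$ in $\Gamma$. Hence
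\begin{equation}\label{eq:noesc}
\Gamma,\ (V\setminus\{v\})^\circ,\ \args\,\theta v\ \nVdash\ t(v)\qquad\text{for every }v\in V .
\end{equation}
In particular, $t$ is injective on $V$. For an assignment $\beta$ to the variables indexed by $I_j$, put
\[
M_j(\beta):=\Gamma\cup K^\circ\cup\theta\beta\cup\{\theta x_i,\theta\bar x_i\mid i\notin I_j\}.
\]
Then
\begin{equation}\label{eq:noclash}
\theta y_j\text{ and }\theta\bar y_j\text{ are not both solvable in }M_j(\beta).
\end{equation}
Otherwise we could apply (\ref{eq:forward}) to $w_n,\ldots,w_0$, choosing the hypotheses in $\Lambda_j$ according to $\beta$, and then along the chain. This would solve $\theta\Clash_j$ in $\Gamma$. We define $F_j(\beta):=1$ if $M_j(\beta)\Vdash\theta y_j$, and $F_j(\beta):=0$ otherwise.

\medskip
\emph{Solutions of $\theta A$ follow $\Pi$.}
For a set $\alpha$ of universal literals and for $U\subseteq K$, put $\Xi(\alpha,U):=\Gamma\cup\theta\Pi\cup\theta\alpha\cup U^\circ$. We claim that if $v\in V\setminus U$ and $\Xi(\alpha,U)\Vdash\theta v$, then
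\begin{itemize}
\item $v\in\alpha$, or
\item some $H\in\Pi$ with target $v$ has $\Xi(\alpha,U\cup\{v\})\Vdash\theta C$ for all $C\in\args H$.
\end{itemize}
Indeed, some $H'$ with target $t(v)$ succeeds in $\Xi(\alpha,U),\args\,\theta v$. Its arguments are solvable in $\Xi(\alpha,U),v^\circ$. This context is dominated by $\Gamma,V^\circ$, because all targets in $\Pi\cup\alpha$ belong to $V$. So if $H'$ were in $\Gamma\cup U^\circ\cup\args\,\theta v$, it would succeed in the context of (\ref{eq:noesc}), which is impossible. Hence $H'=\theta H$ for some $H\in\Pi\cup\alpha$. As $t$ is injective on $V$, the target of $H$ is $v$, and the claim follows.

\medskip
\emph{The functions $F_j$ satisfy $\varphi$.}
By assumption, $\Xi(\emptyset,\emptyset)\Vdash\theta u_0$. Let $\alpha$ be an assignment to all the $x_i$, and let $1\le k\le r$. Apply the claim successively to $u_0,\ldots,u_n,c_k$, following at $u_{i-1}$ the argument that adds the literal of $\alpha$ in $x_i$. We obtain a literal $l$ of the $k$-th clause with
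\[
\Xi(\alpha,\{u_0,\ldots,u_n,c_k\})\Vdash\theta l .
\]
If $l$ is universal, then $l\in\alpha$ by the claim, since no element of $\Pi$ has target $l$. Otherwise $l$ is $y_j$ or $\bar y_j$. Put $\beta:=\alpha|_{I_j}$. The displayed context is dominated by $M_j(\beta)$, so $M_j(\beta)\Vdash\theta l$. If $l=y_j$, then $F_j(\beta)=1$ by definition. If $l=\bar y_j$, then $F_j(\beta)=0$ by (\ref{eq:noclash}). In every case the clause is satisfied.
\end{proof}

\begin{theorem}[Main result]\label{thm:main}
For the finite and infinite solutions of implicational sequents, admissibility of rules and entailment are both \coNEXP-complete. Both remain so for rules with a single premise.
\end{theorem}
\begin{proof}
The upper bounds are Theorems~\ref{thm:entail} and~\ref{thm:generic}. If $\Phi$ is true, then $A\not\models B$ by Lemma~\ref{lem:true}, and so $A/B$ is not admissible by Lemma~\ref{lem:prucnal}. If $\Phi$ is false, Lemma~\ref{lem:false} gives $A\models B$ when $\theta$ is the identity, and admissibility of $A/B$ when $\Gamma$ is empty.
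\end{proof}

\section{Conclusion}\label{sec:conclusion}

We studied the rules that preserve non-emptiness of solution spaces. Allowing infinite proofs keeps the problem for a single sequent within polynomial space, but it moves the problem for rules from \PSPACE-complete to \coNEXP-complete. Both facts come from the L\"ob rule. It makes the search for a solution short, and it also forces every context to decide the disjunctions of Lemma~\ref{lem:disj}.

The closest work is that of Esp\'{\i}rito Santo, Matthes and Pinto. They introduced solutions and their finitary representation \cite{EMP13}, and used the representation to decide inhabitation and to count inhabitants \cite{EMP19a}. They also proved that the existence of a solution, and several notions of finiteness, are decidable \cite{EMP19b}. Each of these problems concerns the solution space of one given sequent. Entailment and admissibility concern infinitely many sequents, over unboundedly many atoms, and so need the bounds of Section~\ref{sec:decide}.

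For finite proofs in full intuitionistic propositional logic, Rybakov \cite{Rybakov} proved that admissibility is decidable, and Je\v{r}\'abek \cite{Jerabek} that it is \coNEXP-complete. Those results concern a logic with disjunction that is closed under modus ponens, and do not apply to solutions. We borrowed two ideas from the study of finite proofs. The substitution in Lemma~\ref{lem:prucnal} is Prucnal's \cite{Prucnal}, and test contexts are in the spirit of Jankov's characteristic formulas \cite{Jankov}.

The principle behind Lemma~\ref{lem:loeb}, that a goal may be assumed after one productive step, appears in the axiomatization of recursive types by Brandt and Henglein \cite{BH} and in coinductive logic programming \cite{Simon}. Basold, Komendantskaya and Li \cite{BKL} relate it to L\"ob induction. Komendantskaya, Rozplokhas and Basold \cite{KRB} show that cut cannot be eliminated from a first-order calculus with a coinduction rule. In non-wellfounded proof theory, one usually imposes a progress condition and proves that cut elimination respects it; see \cite{CurziLeigh,SMS} for recent work. Solutions satisfy no such condition, and our results describe the rules that survive without one.

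Some questions remain. We have no explicit basis for the admissible rules, comparable to the Visser rules of intuitionistic logic. We also have no syntactic description of all formulas for which cut holds: Proposition~\ref{prop:cut} gives only a sufficient condition and a necessary one. Finally, it would be interesting to know whether admissibility for solutions stays decidable when disjunction is added to the language.

\end{document}
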